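# A plant-independent Heymann pre-feedback for the Kuramoto–Sivashinsky equation with bounded anti-diffusion, and its sharp cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhan, Krstic and Shi stabilize the Kuramoto–Sivashinsky equation with anti-diffusion coefficient $\lambda(x)$ in two stages. In the first, a pre-feedback $u(0,t)=\int_0^1gu\,dx$, tuned to $\lambda$, makes every mode of the linearization controllable from the curvature input. We ask how much this stage must know about $\lambda$, and show that a bound is enough. For every large $B$ we construct one explicit profile $g$ that works for all Lipschitz $\lambda$ with $\|\lambda\|_{L^\infty}\le B$. We prove that the least $L^2$ norm of such a profile lies between $\exp(cB^{2/3})$ and $\exp(CB^{2/3})$. The lower bound holds even if the linearized plants need only be stabilizable. The cost comes from spatial variation: for constant coefficients, a norm polynomial in $B$ suffices. We also show that the parameters of the original exponential profile cannot be chosen continuously in $\lambda$, even over the constants in $[5\pi^2,25\pi^2]$. Finally, the fixed pre-feedback and a curvature gain continuous in $\lambda$ locally stabilize the nonlinear equation at any prescribed rate, uniformly on any subset of the class that is compact in $W^{1,\infty}$.

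## 1. Introduction

### 1.1. Summary of results

We consider the plant of [1],

$$
\begin{gathered}
u_t+u_{xxxx}+(\lambda(x)u_x)_x+uu_x=0,\qquad 0<x<1,\\
u(1,t)=u_{xx}(1,t)=0,\qquad u(0,t)=U_1(t),\qquad u_{xx}(0,t)=U_2(t),
\end{gathered}\tag{1.1}
$$

with real $\lambda\in W^{1,\infty}(0,1)$, under a pre-feedback with real profile $g\in L^2(0,1)$:

$$U_1(t)=\int_0^1g(x)u(x,t)\,dx.\tag{1.2}$$

Call $s\in\mathbb C$ an *uncontrollable eigenvalue* of $(\lambda,g)$ if some $\chi\ne0$ solves

$$
\begin{gathered}
\chi''''+(\lambda\chi')'+s\chi=-\chi'''(0)\,g,\\
\chi(0)=\chi'(0)=\chi''(0)=\chi(1)=\chi''(1)=0.
\end{gathered}\tag{1.3}
$$

Solutions of the linearized plant then satisfy $\frac d{dt}\int u\chi=s\int u\chi$ for every $U_2$. In particular, an uncontrollable eigenvalue $s\ge0$ rules out stabilization of the linearization. We call $(\lambda,g)$ *controllable* if it has no uncontrollable eigenvalue. This is the Fattorini–Hautus test, condition (H2) of [1].

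In [1], controllability is obtained with $g=\varepsilon e^{-\theta x}$, where $\theta$ avoids a discrete set and $\varepsilon$ is small. Both restrictions depend on the spectral data of the plant. Our first main result removes this dependence and determines the price of doing so.

**Theorem 1.1 (One pre-feedback serves a whole ball of coefficients, at the sharp cost).** *There are absolute constants $c,C,B_0>0$ such that the following hold for $B\ge B_0$.*

*(i) The profile $g_B\in C_c^\infty(0,1)$ defined in (3.2) satisfies $\|g_B\|\le\exp(CB^{2/3})$, and $(\lambda,g_B)$ is controllable for every $\lambda\in W^{1,\infty}(0,1)$ with $\|\lambda\|_{L^\infty}\le B$.*

*(ii) For every real $g$ with $\|g\|\le\exp(cB^{2/3})$, there is a real $\lambda\in C^\infty[0,1]$ with $\|\lambda\|_{L^\infty}\le B$ such that $(\lambda,g)$ has an uncontrollable eigenvalue $s\ge0$.*

By (ii), no profile in $L^2$ works for all coefficients at once. The pre-feedback in (i) is a mollification of the weighted comb

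$$U_1(t)=e^{\varphi(1)}\Big[\frac{u_x(1,t)}{40\pi n^2}-\sum_{j=1}^{n-1}e^{-\varphi(j/n)}\,u\big(1-\tfrac jn,t\big)\Big],\qquad\varphi(y)=2\pi n^2(10|y|+y^2),$$

with $n$ of order $B^{1/3}$. For comparison, a plant in the ball can have about $\sqrt B/\pi$ unstable modes.

The second main result completes the controller.

**Theorem 1.2 (A fixed pre-feedback and a continuous gain stabilize a compact class at any rate).** *Let $B\ge B_0$ and $\omega>0$. Let $\mathcal K$ be a compact subset of $W^{1,\infty}(0,1)$ on which $\|\lambda\|_{L^\infty}\le B$. There are a continuous map $\mathcal G:\mathcal K\to L^2(0,1)$ and constants $\epsilon^*,\rho,C>0$ with the following property. If $\lambda\in\mathcal K$, $\|\hat h-\mathcal G(\lambda)\|\le\epsilon^*$ and $\|u_0\|\le\rho$, then (1.1) with*

$$U_1=\int_0^1g_Bu\,dx,\qquad U_2=\int_0^1\hat hu\,dx$$

*has a unique weak solution $u\in C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^2)$ starting at $u_0$, and $\|u(t)\|\le Ce^{-\omega t}\|u_0\|$.*

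One may take $\mathcal K$ to be a full ball of $W^{2,\infty}$. Continuity of the gain and a uniform error tolerance are the two properties on which the neural-operator design of [1] rests. There they hold on classes cut out by four spectral margins, at a rate limited by the margin. Here no margin is imposed and the rate is arbitrary. Our $\mathcal G$ is a pole-placement gain, not the Fredholm gain of [1], and we do not claim the algebraic simplicity of eigenvalues required there.

### 1.2. Related work

**A. Boundary control of Kuramoto–Sivashinsky.** Coron and Lü [2] use the curvature input alone, for constant $\lambda$ outside $\{(i^2+j^2)\pi^2:i\ne j\}$. The recent design of Munteanu and Krstic [3] excludes the same set. The closest work is [1], from which we take the plant, the two-stage architecture and the adjoint problem behind (1.3).

**B. Pre-feedback and families of systems.** Heymann's lemma [4] concerns a single system. Its version with polynomial dependence on a real parameter is false [5]. Parameter-dependent feedback transformations are available when the Kronecker indices are constant [6]. The PDE pre-feedbacks in [1] and [7] are selected from the spectrum of the given plant. We know of no earlier plant-independent construction for (1.1), and of no lower bound on its norm. The passage from the Hautus test to stabilization is classical; see [8].

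**C. The exponent $2/3$.** This exponent appears in Meshkov's work on decay at infinity [9] and in the observability bounds whose optimality was proved by Duyckaerts, Zhang and Zuazua [10]. Their examples need at least two space dimensions. Here it is sharp, for a different quantity, with a real, scalar, time-independent coefficient in one dimension. Our upper bound borrows the convex-weight mechanism of Carleman estimates.

### 1.3. Contributions

1. *A plant-independent pre-feedback.* The comb has a truncated theta series as its symbol. Its weights ensure that the symbol never cancels at all fourth roots of $-s$ simultaneously.
2. *A matching lower bound over all $L^2$ profiles.* Stabilizability of the whole ball forces the logarithmic derivative of the symbol to vary slowly along a ray. The symbol cannot then reach the growth dictated by the boundary value $u(0)$ before frequencies of order $B^{2/3}$.

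### 1.4. Organization of the paper

| Result | Statement | Section |
|---|---|---|
| Lemma 2.1 | Controllability reduces to one functional on a two-dimensional space. | 2 |
| Proposition 2.2 | For constant coefficients: the critical set, failure of continuous exponential schedules, polynomial cost. | 2 |
| Theorem 1.1(i) | The comb works on the whole ball. | 3 |
| Theorem 1.1(ii) | The exponent $2/3$ cannot be lowered. | 4 |
| Theorem 1.2 | Uniform local rapid stabilization. | 5 |

### 1.5. Notation

We write $\|\cdot\|$ for the $L^2(0,1)$ norm and $\langle f,h\rangle=\int_0^1fh$. In Sections 2–4, $c$ and $C$ are positive absolute constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. Those sections use the variable $y=1-x$, with the same letters for reflected functions. The actuated end is then $y=1$.

## 2. Controllability is decided by one functional

Let $\mathcal N(\lambda,s)$ be the two-dimensional space of solutions of

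$$u''''+(\lambda u')'+su=0,\qquad u(0)=u''(0)=0,$$

in the variable $y$, and set

$$\ell(u)=u(1)-\int_0^1gu\,dy.$$

**Lemma 2.1 (Controllability test).** *The number $s$ is an uncontrollable eigenvalue of $(\lambda,g)$ if and only if $\ell$ vanishes on $\mathcal N(\lambda,s)$.*

*Proof.* For this proof we return to the variable $x$. A nonzero solution of (1.3) has $\chi'''(0)\ne0$, by uniqueness for the Cauchy problem. It is therefore a multiple of the solution $\chi$ of $\chi''''+(\lambda\chi')'+s\chi=-g$ with Cauchy data $(0,0,0,1)$ at $x=0$. For a homogeneous solution $u$ with $u(1)=u''(1)=0$, integration by parts gives

$$u(0)-\langle g,u\rangle=-u'(1)\chi''(1)-(u'''+\lambda u')(1)\,\chi(1).$$

The two traces of $u$ on the right can be prescribed freely. Hence the left side vanishes for all such $u$ exactly when $\chi(1)=\chi''(1)=0$. ∎

Define the entire function

$$f(\nu)=\ell(e_\nu),\qquad e_\nu(y)=\frac{\sinh(\sqrt\nu\,y)}{\sqrt\nu}.$$

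**Proposition 2.2 (Constant coefficients).**

*(i) For constant $\lambda$, $s$ is an uncontrollable eigenvalue if and only if $\lambda=-(\nu+\nu')$ and $s=\nu\nu'$, where $\nu,\nu'$ are two zeros of $f$, counted with multiplicity.*

*(ii) For every continuous map $\lambda\mapsto(\varepsilon,\theta)\in\mathbb R\times(0,\infty)$ on $[5\pi^2,25\pi^2]$, some pair $(\lambda,\varepsilon(\lambda)e^{-\theta(\lambda)x})$ has a positive uncontrollable eigenvalue.*

*(iii) For $B\ge2$ there is a profile with $\|g\|\le B^C$ such that $(\lambda,g)$ is controllable for every constant $\lambda\in[-B,B]$.*

For $g=0$ the zeros are $-m^2\pi^2$, and (i) recovers the critical set of [2].

*Proof.* (i) Factor $p^4+\lambda p^2+s=(p^2-\nu)(p^2-\nu')$. The space $\mathcal N(\lambda,s)$ is spanned by $e_\nu,e_{\nu'}$ if $\nu\ne\nu'$, and by $e_\nu,\partial_\nu e_\nu$ otherwise. Apply Lemma 2.1.

(ii) For the exponential profile, $kf(-k^2)=\sin k+O(e^{|\operatorname{Im}k|}/|k|)$, locally uniformly in $(\varepsilon,\theta)$. By Rouché's theorem, $f$ has exactly $M$ zeros in $|\nu|<(M+\frac12)^2\pi^2$ for large $M$. Moreover,

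$$f(-m^2\pi^2)=\varepsilon\,\frac{(-1)^m-e^{-\theta}}{\theta^2+m^2\pi^2}.$$

For $\varepsilon\ne0$ these values alternate in sign. Thus each interval $(-(m+1)^2\pi^2,-m^2\pi^2)$ with $1\le m<M$ contains exactly one zero, and the remaining zero is real.

For every $\varepsilon$, the zeros can therefore be ordered as $\nu_1\ge\nu_2\ge\cdots$. They depend continuously on $(\varepsilon,\theta)$, and

$$\nu_2\in[-9\pi^2,-\pi^2],\qquad\nu_3\in[-16\pi^2,-4\pi^2].$$

By the intermediate value theorem, $\lambda+\nu_2+\nu_3$ vanishes somewhere on $[5\pi^2,25\pi^2]$. There $s=\nu_2\nu_3>0$ is uncontrollable.

(iii) Put $R=B^2$. The function $f_0(\nu)=e_{\nu-R^2}(1)$ has zeros $\nu_m=R^2-m^2\pi^2$. For $m\le R$, let $\nu_m'$ be a point of $B+4B\mathbb Z$ nearest to $\nu_m$, and set

$$f(\nu)=f_0(\nu)\prod_{m\le R}\frac{\nu-\nu_m'}{\nu-\nu_m}.$$

A sum of two zeros of $f$ either lies in $2B+4B\mathbb Z$ or is less than $-B$. By (i), it remains to realize $f$ by a profile of polynomial size.

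For $\nu\le0$, write $\nu=R^2-z^2\pi^2$ with $z\ge R/\pi$. Then $|\nu-\nu_m|\ge\pi R|z-m|$, so the factors with $|z-m|\ge\frac12$ have product at most $\exp(CB\log R/R)\le C$. At most one factor remains. Its product with $f_0$ is at most $1+2B$, because $|f_0|,|f_0'|\le1$ on $(-\infty,R^2]$. Thus $|f|\le CB$ on $(-\infty,0]$.

For real $k\ge R^4$ we also have $kf(-k^2)=\sin k+O(R^2/k)$. Hence $\sin k-kf(-k^2)$ is a real odd entire function of exponential type at most one, with $L^2(\mathbb R)$ norm at most $B^C$. By the Paley–Wiener theorem it equals $\int_0^1g\sin ky\,dy$ for a real $g$ with $\|g\|\le B^C$. ∎

## 3. One pre-feedback makes every plant in the ball controllable

### 3.1. Pre-feedback design

Let $n=\lceil C_0B^{1/3}\rceil$, where the absolute constant $C_0\ge1$ will be chosen large. Set

$$\beta=2\pi n^2,\quad a=10\beta,\quad\varphi(y)=a|y|+\beta y^2,\quad y_j=\frac jn,\quad w_j=e^{-\varphi(y_j)}.\tag{3.1}$$

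Fix $\eta\in C_c^\infty(0,1)$ with $\eta\ge0$ and $\int\eta=1$. Put $\delta=a^{-2}$ and $\eta_\delta(y)=\delta^{-1}\eta(y/\delta)$, and define

$$g_B(y)=\frac1{w_n}\Big[\frac{\eta_\delta'(y)}{2a}-\sum_{j=1}^{n-1}w_j\,\eta_\delta(y-y_j)\Big].\tag{3.2}$$

Since $\varphi(1)=22\pi n^2$, we have $\|g_B\|\le\exp(CB^{2/3})$. The associated functional is

$$w_n\ell(u)=\frac1{2a}\int\eta_\delta u'+\sum_{j=1}^{n-1}w_j\int\eta_\delta(y-y_j)u(y)\,dy+w_nu(1).\tag{3.3}$$

For $\operatorname{Re}\xi\ge0$, define

$$\Theta(\xi)=\frac\xi a+\sum_{j=1}^nw_je^{\xi y_j},\qquad m_j=w_je^{y_j\operatorname{Re}\xi},\qquad m(\xi)=\max_{0\le j\le n}m_j\ge1.$$

Consecutive weights satisfy

$$\frac{m_{j+1}}{m_j}=e^{(\operatorname{Re}\xi-\kappa_j)/n},\qquad\kappa_j=2\pi n(10n+2j+1)\in[a,1.2a],\qquad0\le j<n.\tag{3.4}$$

The numbers $\kappa_j/n$ are multiples of $2\pi$, spaced $4\pi$ apart. In particular, $\sum_jm_j\le Cm(\xi)$.

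### 3.2. The symbol does not cancel at all roots

**Lemma 3.1 (One root is always detected).** *If $0.9a\le|s|^{1/4}\le2a$, then some root of $\xi^4=-s$ with $\operatorname{Re}\xi\ge0$ satisfies $|\Theta(\xi)|\ge m(\xi)/4$.*

*Proof.* The zeroth term $\xi/a$ has modulus between $0.9m_0$ and $2m_0$, and the $j$th term has modulus $m_j$.

Suppose first that some root with $\operatorname{Re}\xi\ge0$ has $|\operatorname{Re}\xi-\kappa_j|\ge n$ for all $j$. By (3.4), the weights other than the largest sum to at most

$$\frac{e^{-1}+e^{1-4\pi}}{1-e^{-4\pi}}\,m<0.37\,m.$$

Hence $|\Theta|\ge\min\{0.9-0.37,\ 1-0.74\}\,m\ge m/4$.

Otherwise, take a root with $|\arg\xi|\le\pi/4$. Another root has real part $|\operatorname{Im}\xi|$. Therefore $|\operatorname{Re}\xi-\kappa_j|<n$ for some $j$, and $\operatorname{Im}\xi/n$ is within $1$ of $2\pi\mathbb Z$. The largest weight is $m_j$ or $m_{j+1}$. The arguments of the corresponding two terms differ by at most $1+\pi/4<2$ modulo $2\pi$, so their sum has modulus at least $0.9\,m\sin2>0.8\,m$. By (3.4), the other terms contribute less than $0.01\,m$. ∎

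### 3.3. The coefficient is a small perturbation in the weighted norm

**Lemma 3.2 (Weighted perturbation estimate).** *Let $C_0$ be large and $\|\lambda\|_{L^\infty}\le B$. If $\xi^4=-s$, $\operatorname{Re}\xi\ge0$ and $|\xi|\ge0.9a$, then some $u\in\mathcal N(\lambda,s)$ satisfies*

$$|w_n\ell(u-2\sinh\xi y)|\le CBn^{-3}\,m(\xi),$$

*with $C$ independent of $C_0$.*

*Proof.* Extend $\lambda$ evenly to $[-1,1]$. For each root $z$ of $z^4=-s$, let $b_z$ maximize $y\operatorname{Re}z-\varphi(y)$ on $[-1,1]$, and set

$$R_zh(y)=\int_{b_z}^ye^{z(y-y')}h(y')\,dy',\qquad\mathcal R=\sum_z\frac{R_z}{4z^2}.$$

The maximized function decreases away from $b_z$, and its second distributional derivative is at most $-2\beta$. Therefore

$$e^{-\varphi(y)}|R_zh(y)|\le\int_{-1}^1e^{-\beta(y-y')^2}e^{-\varphi(y')}|h(y')|\,dy'.\tag{3.5}$$

Since $\sum z^{-2}=\sum z^{-1}=0$, differentiation gives

$$(\mathcal Rh)'=\sum_z\frac{R_zh}{4z},\qquad\big((\mathcal Rh)'''-h\big)'+s\,\mathcal Rh=0.$$

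Since $b_{-z}=-b_z$, the operator $\mathcal R$ maps even functions to odd ones. Thus an odd solution of

$$u=2\sinh\xi y-\mathcal R(\lambda u')\tag{3.6}$$

belongs to $\mathcal N(\lambda,s)$.

Write $\|h\|_\varphi=\int_{-1}^1e^{-\varphi}|h|$. By (3.5),

$$\|(\mathcal R(\lambda h))'\|_\varphi\le\frac{CB}{|\xi|n}\|h\|_\varphi\le CBn^{-3}\|h\|_\varphi.$$

For large $C_0$, the differentiated form of (3.6) is therefore solved by contraction among even functions.

On $[0,1]$, the function $y\operatorname{Re}\xi-\varphi$ is quadratic. Its maximum exceeds its largest value at the nodes $y_j$ by at most $\beta/(4n^2)=\pi/2$. A Gaussian integral then gives

$$\|u'\|_\varphi\le2\|2\xi\cosh\xi y\|_\varphi\le C|\xi|\,m(\xi)/n.$$

Finally, $\sum_je^{-\beta(y_j-y')^2}\le C$ for all real $y'$, and $\varphi$ changes by $O(1/a)$ across each mollifier. Hence (3.3) and (3.5) give

$$|w_n\ell(\mathcal Rh)|\le\frac C{a|\xi|}\|h\|_\varphi.$$

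With $h=\lambda u'$, the right side is at most $CB\,m(\xi)/(an)$. ∎

### 3.4. Proof of Theorem 1.1(i)

By Lemma 2.1, for each $s$ we need some $u\in\mathcal N(\lambda,s)$ with $\ell(u)\ne0$. Below, $o(1)$ tends to zero as $n\to\infty$, uniformly in $s$ and $\lambda$.

*Low frequencies: $|s|^{1/4}\le b:=0.9a$.* Choose $u$ with $u'(0)=1$ and $(u'''+\lambda u')(0)=0$. Apply Gronwall's inequality, in the maximum norm, to

$$\big(u,\ u'/b,\ u''/b^2,\ (u'''+\lambda u')/b^3\big).$$

This vector is bounded by $b^{-1}e^{(b+B/b)y}\le b^{-1}e^{0.95ay}$. In particular $u'=1+o(1)$ on $[0,\delta]$, and (3.3) gives

$$w_n\ell(u)=\frac{1+o(1)}{2a}+O\Big(\frac na\,e^{-a/(20n)}\Big)\ne0.$$

*Middle frequencies: $0.9a\le|s|^{1/4}\le2a$.* Take the root from Lemma 3.1. Mollification multiplies each term of $\Theta$ by $1+O(1/a)$, and the terms coming from $e^{-\xi y}$ total $O(ne^{-a/n})$. Thus

$$w_n\ell(2\sinh\xi y)=\Theta(\xi)+o(1)\,m(\xi).$$

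*High frequencies: $|s|^{1/4}\ge2a$.* Take a root with $|\arg\xi|\le\pi/4$, so that $\tau=\operatorname{Re}\xi\ge1.4a$. By (3.4), $m(\xi)=m_n$ and $m_j\le m_ne^{-\tau/(7n)}$ for $j<n$. The last term of (3.3), evaluated at $2\sinh\xi y$, has modulus $(1+o(1))m_n$. The others total at most

$$C(n+\tau)e^{\tau\delta-\tau/(7n)}m_n=o(1)\,m_n.$$

In the last two cases, $|w_n\ell(2\sinh\xi y)|\ge m(\xi)/5$ for large $B$. Choose $C_0$ so that the error in Lemma 3.2 is at most $m(\xi)/10$. That lemma then supplies the required $u$. ∎

## 4. The exponent 2/3 cannot be lowered

Throughout this section, $g\in L^2(0,1)$ is real and satisfies:

**(S)** No real $\lambda\in C^\infty[0,1]$ with $\|\lambda\|_{L^\infty}\le B$ gives an uncontrollable eigenvalue $s\ge0$.

We prove that $\log(1+\|g\|)\ge cB^{2/3}$ for large $B$. The argument follows the symbol

$$F(\zeta)=\ell\big((\cosh\zeta y)'\big)=\zeta^2f(\zeta^2)$$

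along the ray $\arg\zeta=\pi/4$. Local perturbations of $\lambda$ show that no localized piece of $\ell$ can greatly exceed $F$. Harmonicity of $\log|F|$ then forces these pieces to concentrate near one point, which bounds $(F'/F)'$.

### 4.1. Constant reference plants

Proposition 2.2(i) and (S) imply:

$$\text{in }|\operatorname{Re}\nu|\le B/2,\ f\text{ has no nonreal zero and at most two real zeros.}\tag{4.1}$$

Indeed, a nonreal zero can be paired with its conjugate, and among three real zeros, counted with multiplicity, two have nonnegative product.

Fix a sufficiently large absolute constant $K$. In Sections 4.1–4.4, the frequency $r$ and the length $\sigma$ are any positive numbers with

$$\sigma\le1,\qquad r\sigma\ge K,\qquad r/\sigma\le B/K.\tag{4.2}$$

Put $\zeta_0=(1+i)r$, $\nu_0=\zeta_0^2=2ir^2$ and $D=\{|\nu-\nu_0|\le r/\sigma\}$. To each $\nu\in D$ associate

$$\zeta=\sqrt\nu,\quad\tau=\operatorname{Re}\zeta>0,\quad\lambda_\nu=-2\operatorname{Re}\nu,\quad s_\nu=|\nu|^2,$$

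$$P_\nu=\partial^4+\lambda_\nu\partial^2+s_\nu=(\partial^2-\nu)(\partial^2-\bar\nu).$$

Then $|\zeta-\zeta_0|\le1/\sigma$, $|\lambda_\nu|\le B/2$ and $r^2\le\operatorname{Im}\nu\le|\nu|\le3r^2$. By (4.1), $F(\zeta)\ne0$.

For $y\ge0$ we have $|\cosh\zeta y|^2=\sinh^2\tau y+\cos^2(y\operatorname{Im}\zeta)\asymp e^{2\tau y}$. The continuous argument $\vartheta(y)$ of $\cosh\zeta y$ therefore satisfies

$$\vartheta'(y)=\frac{\operatorname{Im}\nu\int_0^y|\cosh\zeta y'|^2\,dy'}{|\cosh\zeta y|^2}\asymp r^2\min\{y,1/r\}.\tag{4.3}$$

The real function $E=\operatorname{Im}e_\nu/\operatorname{Im}\nu$ solves $P_\nu E=0$ with Cauchy data $(0,0,0,1)$, and $|E''(y)|\le Ce^{\tau y}/r$. Define the real continuous function

$$v(y)=E'(1-y)-\int_y^1g(y')E'(y'-y)\,dy',\qquad0\le y\le1.$$

For smooth even $\psi$, variation of constants gives

$$\psi=\alpha_1\cosh\zeta y+\alpha_2\cosh\bar\zeta y+\int_0^yE(y-y')P_\nu\psi(y')\,dy',$$

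with $|\alpha_i|\le C[\psi]$, where $[\psi]:=|\psi(0)|+r^{-2}|\psi''(0)|$. Differentiating and applying $\ell$, we obtain

$$|\ell(\psi')|\le\int_0^1|v|\,|P_\nu\psi|\,dy+C[\psi]\,|F(\zeta)|.\tag{4.4}$$

### 4.2. Local perturbations of the coefficient

**Lemma 4.1 (Sensitivity is bounded away from one phase).** *For each $\nu\in D$ and each open interval $I$ of length $4\sigma$, there is $\vartheta_*\in\mathbb R$ such that*

$$\int_{I\cap(0,1)}|v|\,e^{\tau y}\sin^2(\vartheta(y)-\vartheta_*)\,dy\le C\sigma r^{-3}|F(\zeta)|.$$

*Proof.* Let $q\in C_c^\infty(I\cap(0,1))$ be real, with $|q|\le B/2$. Let $u\in\mathcal N(\lambda_\nu+q,s_\nu)$ have the same Cauchy data at $0$ as $\zeta\sinh\zeta y$. Its real and imaginary parts span that space, so (S) and Lemma 2.1 give $\ell(u)\ne0$. Variation of constants yields

$$u'=\nu\cosh\zeta y-\int_0^yE''(y-y')(qu')(y')\,dy',\qquad\ell(u)=F(\zeta)-\int_0^1qu'v\,dy.\tag{4.5}$$

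Put $z(y)=\nu v(y)\cosh\zeta y$ and $M=\sigma|F(\zeta)|/r$. Let $\mu$ be the image of the measure $|z|\,dy$ on $I\cap(0,1)$ under the map $y\mapsto\arg z(y)\in\mathbb R/\pi\mathbb Z$.

*Step 1: two separated arcs cannot both be heavy.* Let $0<\alpha\le1$, and let $J_1,J_2\subset[\vartheta_0-\alpha,\vartheta_0+\alpha]$ be open arcs at distance at least $\alpha/4$. We claim that

$$m:=\min\{\mu(J_1),\mu(J_2)\}\le CM/\alpha.\tag{4.6}$$

Assume $m>0$. Choose real $q_1,q_2\in C_c^\infty(I\cap(0,1))$ with $|q_i|\le1$ and $\int|q_iz|=m/2$, supported where $z\ne0$ and $\arg z\in J_i$ modulo $\pi$. Choose their signs so that $\arg(q_iz)\in J_i$ modulo $2\pi$. Their supports are disjoint.

Give $\mathbb C$ the real norm

$$|Z|_\alpha=|\operatorname{Re}(e^{-i\vartheta_0}Z)|+\alpha^{-1}|\operatorname{Im}(e^{-i\vartheta_0}Z)|.$$

The vectors $V_i=\int q_iz$ have modulus comparable to $m$ and arguments in $J_i$. Hence

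$$|b_1V_1+b_2V_2|_\alpha\ge cm|b|,\qquad b\in\mathbb R^2.$$

Take $q=(r/\sigma)(b_1q_1+b_2q_2)$ with $|b|\le\epsilon$, where $\epsilon$ is a small absolute constant. On $\operatorname{supp}q$ we have $|\nu\cosh\zeta y|_\alpha\le Cr^2e^{\tau y}$. The Volterra operator in (4.5) has a real kernel, and its norm is at most $C\epsilon$ for the norm $\sup_{\operatorname{supp}q}e^{-\tau y}|\cdot|_\alpha$. Thus $|u'-\nu\cosh\zeta y|_\alpha\le C\epsilon r^2e^{\tau y}$ on $\operatorname{supp}q$, and

$$\frac\sigma r\,\ell(u)=\frac\sigma rF(\zeta)-b_1V_1-b_2V_2+e(b),\qquad|e(b)|_\alpha\le C\epsilon^2m,$$

with $e$ continuous. If $M/\alpha\le c'\epsilon m$ for a small enough $c'$, Brouwer's theorem gives $b$ with $|b|\le\epsilon$ and $\ell(u)=0$. This is impossible, so (4.6) holds.

*Step 2: summation over scales.* For $\alpha'=2^{-k}\pi/4$, $k\ge0$, cover $\mathbb R/\pi\mathbb Z$ by open arcs of length $\alpha'/4$ with bounded overlap. Two points whose distance lies in $(\alpha',2\alpha']$ belong to two arcs to which Step 1 applies with $\alpha=5\alpha'/4$. For such arcs,

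$$\mu(J_1)\mu(J_2)\le\frac{CM}{\alpha'}\big(\mu(J_1)+\mu(J_2)\big),$$

and each arc has boundedly many partners. These pairs of points therefore have $\mu\otimes\mu$-measure at most $CM|\mu|/\alpha'$, where $|\mu|$ is the total mass. Summing over $k$ gives

$$\iint\sin^2(p-p')\,d\mu(p)\,d\mu(p')\le CM|\mu|.$$

For some $p'$, the inner integral is at most $CM$. The lemma follows, since $|z|\asymp r^2|v|e^{\tau y}$ and $\arg z=\vartheta+\arg\nu$ modulo $\pi$. ∎

### 4.3. Two reference plants remove the exceptional phase

Lemma 4.1 gives no information where its sine vanishes. We recover that information by splitting a test function between two plants.

Call a smooth even function $\psi$ an *atom at* $y_0\ge0$ if it is supported in $\{\,||y|-y_0|\le\sigma\}$ and, for all $\nu,\nu'\in D$,

$$|P_\nu P_{\nu'}\psi|\le(r^3/\sigma)^2e^{r|y|},\qquad[P_\nu\psi]\le r^3/\sigma.$$

Set $G_{y_0}(\nu)=|F(\zeta)|e^{-(\tau-r)y_0}$.

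**Lemma 4.2 (Atoms are controlled by the symbol).** *If $\psi$ is an atom at $y_0$, and $\nu_1\ne\nu_2$ in $D$ have the same real part, then*

$$|\ell(\psi')|\le C\,\frac{r/\sigma}{|\nu_1-\nu_2|}\,\big(G_{y_0}(\nu_1)+G_{y_0}(\nu_2)\big).$$

*Proof.* Use the index $i$ for objects attached to $\nu_i$. The difference $P_2-P_1$ is the constant $d=s_2-s_1$, and

$$2r^2|\nu_1-\nu_2|\le|d|\le Cr^4.$$

Apply Lemma 4.1 to each $\nu_i$ on $I=(y_0-2\sigma,y_0+2\sigma)$, and write $n_i(y)=\sin(\vartheta_i(y)-\vartheta_{*,i})$ for $y\ge0$. Put $H=P_1P_2\psi$ and $A=(r^3/\sigma)^2$.

*Step 1: a correction near the exceptional phases.* We construct a smooth even $\Phi$, supported in $\{|y|\in I\}$, such that for $y\ge0$

$$|H-P_1\Phi|\le CAe^{ry}\min\{n_1^2,n_2^2\},\qquad|\Phi|\le CAr^{-4}e^{ry}n_2^2.\tag{4.7}$$

Fix a small absolute constant $\gamma>0$. By (4.3), each set $\{|n_i|<\gamma^2\}$ consists of intervals of length at most $C\gamma/r$, separated by gaps of length at least $c/r$. Let $Z$ be the union of these two sets and their reflections, and let $\Omega$ be the open $\gamma/r$-neighborhood of $Z$. Each component of $\Omega$ has length at most $C\gamma/r$. Choose an even cutoff $\kappa$ supported in $\Omega$, equal to one near $Z$, with $|\kappa^{(k)}|\le C(r/\gamma)^k$ for $k\le4$.

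For a component $J$ meeting $[0,\infty)$, let $p$ minimize $|n_2|$ on $\bar J\cap[0,\infty)$. Choose four nodes $p_1,\dots,p_4$: they are $p,p,p,p$ if $0\notin J$, and $p,p,-p,-p$ if $0\in J$. For $y\in J\cap[0,\infty)$,

$$2|n_2(y)|\ge|n_2(y)|+|n_2(p)|\ge|\sin(\vartheta_2(y)-\vartheta_2(p))|.$$

In both cases (4.3) gives

$$n_2(y)^2\ge cr^4\prod_{k=1}^4|y-p_k|.\tag{4.8}$$

By Rolle's theorem, a function vanishing at the four nodes, with multiplicity, satisfies $\|\phi^{(k)}\|_\infty\le C|J|^{4-k}\|\phi''''\|_\infty$ on $J$. Since $r|J|$ is small, it follows that $\|\phi''''\|_\infty\le2\|P_1\phi\|_\infty$. Hence $P_1\Phi_J=H$ has a unique solution on $\bar J$ vanishing at the nodes, and

$$|\Phi_J^{(k)}|\le Cr^{k-4}\sup_J|H|\quad(k\le4),\qquad|\Phi_J(y)|\le C\sup_J|H|\prod_{k=1}^4|y-p_k|.$$

If $0\in J$, uniqueness makes $\Phi_J$ even.

Set $\Phi=\kappa\Phi_J$ on each such $J$, extend evenly, and put $\Phi=0$ outside $\Omega$. The support condition holds because $\Phi_J=0$ whenever $H=0$ on $J$. The function $H-P_1\Phi$ vanishes on $Z$ and is bounded by $CAe^{r|y|}$. Together with (4.8), this proves (4.7).

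*Step 2: the splitting.* Write $\psi=\psi_1+\psi_2$, where

$$\psi_1=\frac{P_2\psi-\Phi}d,\qquad\psi_2=\frac{\Phi-P_1\psi}d.$$

Then $P_1\psi_1=(H-P_1\Phi)/d$ and $P_2\psi_2=\Phi-P_1\psi_1$. Therefore

$$|P_i\psi_i|\le\frac{CA}{|d|}e^{ry}n_i^2,\qquad[\psi_i]\le\frac{Cr^3}{\sigma|d|},$$

and $[\psi_i]=0$ unless $y_0\le2\sigma$. On $I$ we have $e^{ry}\le Ce^{\tau_iy}e^{-(\tau_i-r)y_0}$. Inequality (4.4) and Lemma 4.1 now give

$$|\ell(\psi_i')|\le\frac{Cr^3}{\sigma|d|}\,G_{y_0}(\nu_i).$$

Adding the two estimates proves the lemma. ∎

### 4.4. The symbol is locally close to one exponential

**Lemma 4.3 (Concentration).** *Under (4.2),*

$$|(F'/F)'(\zeta_0)|\le C\sigma^2.\tag{4.9}$$

*Moreover, every smooth even $\psi$ satisfies*

$$|\ell(\psi')|\le Cr^3|F(\zeta_0)|\max_{k\le8}\sup_{|y|\le3}e^{-r|y|}|\psi^{(k)}(y)|.\tag{4.10}$$

*Proof.* For integers $0\le j\le1+1/\sigma$, let $S_j$ be the supremum of $|\ell(\psi')|$ over atoms at $j\sigma$. It is finite by Lemma 4.2. By the same lemma, the set $\{G_{j\sigma}<\epsilon S_j\}$ meets each vertical line in a set of diameter at most $C\epsilon r/\sigma$. Its relative area in $D$ is thus at most $C\epsilon$. Consequently, the mean of $\log_+(S_j/G_{j\sigma})$ over $D$ is at most $C$.

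Split $D$ into half-discs $D_\pm$ according to the sign of $\operatorname{Re}((\nu-\nu_0)/\zeta_0)$. We have

$$\tau-r=\operatorname{Re}\frac{\nu-\nu_0}{2\zeta_0}+O\Big(\frac1{r\sigma^2}\Big).$$

The first term has mean $\sqrt2/(3\pi\sigma)$ on $D_+$. For large $K$, the mean of $\tau-r$ on $D_+$ is therefore at least $1/(10\sigma)$. Its mean on $D_-$ is exactly the opposite number, because $\tau-r$ is harmonic in $\nu$ and vanishes at $\nu_0$.

The function $\log|F(\zeta)|$ is also harmonic on $D$. For $j\le k$, bound it below using $G_{k\sigma}$ on $D_+$ and $G_{j\sigma}$ on $D_-$. The mean value property gives

$$\log|F(\zeta_0)|\ge\tfrac12\log S_j+\tfrac12\log S_k+\frac{k-j}{20}-C.$$

If $S_{j_*}$ is the largest of the $S_j$, it follows that

$$S_j\le C|F(\zeta_0)|\,e^{-|j-j_*|/20}.\tag{4.11}$$

Take an even partition of unity $(a_j)_{j\ge0}$ with $a_j$ supported in $\{\,||y|-j\sigma|\le\sigma\}$ and $|a_j^{(k)}|\le C\sigma^{-k}$ for $k\le8$. For $|\zeta-\zeta_0|\le1/\sigma$, the function

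$$c\,e^{-(\zeta-\zeta_0)j\sigma}a_j(y)\cosh\zeta y$$

is an atom at $j\sigma$. Indeed, on an amplitude of scale $\sigma$ multiplying $e^{\pm\zeta y}$, one first-order factor of each $P_\nu$ costs $C/\sigma$, and the other three cost $Cr$ each.

Summing over $j$ and using (4.11), we get

$$\big|F(\zeta)e^{-(\zeta-\zeta_0)j_*\sigma}\big|\le C|F(\zeta_0)|\qquad\text{for }|\zeta-\zeta_0|\le\frac1{40\sigma}.$$

Cauchy's estimates bound the first two derivatives of this function at $\zeta_0$ by $C\sigma|F(\zeta_0)|$ and $C\sigma^2|F(\zeta_0)|$. The exponential factor does not affect the second logarithmic derivative, so (4.9) follows.

For (4.10), normalize the maximum on its right side to one. Each $cr^{-2}a_j\psi$ with $j\le1+1/\sigma$ is then an atom. Sum (4.11) over these indices. ∎

### 4.5. Proof of Theorem 1.1(ii)

Assume (S), and set

$$r_0=10^{-3}\sqrt B,\qquad r_1=\epsilon B^{2/3},\qquad\sigma(r)=Kr/r_0^2,$$

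where $\epsilon$ is a small absolute constant. For large $B$, condition (4.2) holds for all $r\in[r_0,r_1]$.

*The logarithmic derivative starts small.* Take $r=r_0$. Applying (4.10) to $\cosh\zeta y$ gives

$$|f(\nu)|\le B^Ce^{3\sqrt B}|f(\nu_0)|\qquad\text{on }|\nu|=B.$$

By (4.1), $f=pf_1$, where $p$ is monic of degree at most two with zeros in $[-B/2,B/2]$, and $f_1$ is entire with no zero in $|\nu|\le B/2$. For large $B$, the maximum principle gives $|f_1|\le e^{4\sqrt B}|f_1(\nu_0)|$ on that disc.

Thus $4\sqrt B-\log|f_1/f_1(\nu_0)|$ is nonnegative and harmonic on the disc of radius $B/4$ about $\nu_0$. Harnack's gradient estimate gives $|f_1'/f_1|(\nu_0)\le32/\sqrt B$. Since $\nu_0$ is imaginary and the zeros of $p$ are real,

$$\Big|\frac{F'}F\big((1+i)r_0\big)\Big|\le2\sqrt2\,r_0\Big(\frac{32}{\sqrt B}+\frac3{2r_0^2}\Big)\le\frac1{10}.$$

*It stays small up to $r_1$.* By (4.9), the variation of $F'/F$ along the ray is at most $C\int_{r_0}^{r_1}\sigma(r)^2dr\le C\epsilon^3$. Fix $\epsilon$ so that this is at most $1/10$. Then $|F'/F|\le1/5$ on the whole segment. Since $|F((1+i)r_0)|\le\sqrt2\,r_0e^{r_0}(1+\|g\|)$, a second integration gives

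$$\log|F((1+i)r_1)|\le0.3\,r_1+r_0+\log(1+\|g\|)+C\log B.\tag{4.12}$$

*The boundary value forces faster growth.* Fix $b\in C_c^\infty(-1,1)$ with $b'(0)=1$, and set

$$\psi(y)=d\,b\Big(\frac{|y|-1}d\Big),\qquad d=\frac c{r_1(1+\|g\|)^2}.$$

Then $\psi'(1)=1$ and $\|\psi'\|\le C\sqrt d$, so $|\ell(\psi')|\ge1/2$. Estimate (4.10) at $r=r_1$ gives

$$\tfrac12\le Cr_1^3d^{-7}e^{-r_1}|F((1+i)r_1)|.$$

Combining this with (4.12), we obtain

$$15\log(1+\|g\|)\ge0.7\,r_1-r_0-C\log B\ge r_1/2$$

for large $B$. Hence (S) fails whenever $\|g\|\le\exp(cB^{2/3})$ with $c$ small enough. ∎

## 5. Closed-loop stability

We return to the variable $x$, take $g=g_B$, and put $V=H^2\cap H^1_0(0,1)$. A *weak solution* satisfies $u(0,t)=\langle g,u\rangle$, $u(1,t)=0$ and, for every $\phi\in V$,

$$\frac d{dt}\langle u,\phi\rangle=-\mathfrak a_\lambda(u,\phi)-U_2\phi'(0)+\frac12\int_0^1u^2\phi',\qquad\mathfrak a_\lambda(u,\phi)=\int_0^1(u''\phi''-\lambda u'\phi').$$

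*Proof of Theorem 1.2.* We first remove the pre-feedback from the domain. Choose a smooth $p$ supported near $x=0$, away from $\operatorname{supp}g$, with $p(0)=1$ and $p''(0)=0$. Set

$$u=Sw=w+p\langle g,w\rangle,\qquad\tilde\phi=\phi-g\langle p,\phi\rangle.$$

Since $\langle g,p\rangle=0$, the map $S$ is invertible on $L^2$, the map $\phi\mapsto\tilde\phi$ is invertible on $V$, and $\langle w,\phi\rangle=\langle u,\tilde\phi\rangle$. For $w\in V$ the plant becomes

$$w_t=\mathcal A_\lambda w+B_2U_2+N(w,w),\qquad\mathcal A_\lambda=A_0+Q_\lambda.$$

Here $A_0=-\partial_x^4$ with hinged conditions, $B_2\phi=-\phi'(0)$, and $\|N(w,w')\|_{V'}\le C\|w\|\|w'\|$. Integration by parts in $\mathfrak a_\lambda(Sw,\tilde\phi)$ shows that $Q_\lambda\in\mathcal L(V,L^2)$ depends continuously on $\lambda\in W^{1,\infty}$.

Next we verify the Hautus test. Suppose that $\chi\in V$ annihilates both $B_2$ and the range of $\mathcal A_\lambda-s$. On $\{u\in H^2:u(1)=0\}$, the functional $\mathfrak a_\lambda(u,\tilde\chi)+s\langle u,\tilde\chi\rangle$ is then a multiple of $u(0)-\langle g,u\rangle$. Integration by parts shows that $\tilde\chi$ solves (1.3). Theorem 1.1(i) gives $\chi=0$.

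We now construct the gain. For a large integer $k$, the sine expansion gives $\|Q_\lambda(z-A_0)^{-1}\|\le C/k\le1/2$ on the circle $|z|=\pi^4(k+\frac12)^4$, uniformly on $\mathcal K$. The same bound holds outside the circle when $\operatorname{Re}z\ge-2\omega$. The Riesz projection $\Pi_\lambda\in\mathcal L(V',V)$ associated with this circle therefore has rank $k$ and depends continuously on $\lambda$. The rest of the spectrum lies in $\operatorname{Re}z<-2\omega$.

The finite-dimensional pair $(\mathcal A_\lambda|_{\operatorname{ran}\Pi_\lambda},\Pi_\lambda B_2)$ is controllable by the Hautus test. A unique feedback $k_\lambda$ places all its poles at $-2\omega$. It is real, and Ackermann's formula in a local continuous basis shows that it is continuous in $\lambda$. Define

$$\langle\mathcal G(\lambda),u\rangle=k_\lambda\Pi_\lambda S^{-1}u.$$

The closed-loop operator $\mathcal A^{\rm cl}_\lambda=\mathcal A_\lambda+B_2k_\lambda\Pi_\lambda$ is triangular for the spectral splitting, so its spectrum lies in $\operatorname{Re}z\le-2\omega$.

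Finally, we treat the nonlinearity. The form of $-\mathcal A_\lambda^{\rm cl}$ satisfies Gårding's inequality on $V$, so $\mathcal A^{\rm cl}_\lambda+\omega$ generates an exponentially stable analytic semigroup. By the variational theory of parabolic equations, the map

$$w\mapsto\big(w_t-(\mathcal A^{\rm cl}_\lambda+\omega)w,\ w(0)\big)$$

is an isomorphism from $\mathcal W=L^2(\mathbb R_+;V)\cap H^1(\mathbb R_+;V')$ onto $L^2(\mathbb R_+;V')\times L^2$. Continuity and compactness bound the inverses uniformly on $\mathcal K$. The bound persists under gain errors of size at most some $\epsilon^*>0$.

Since $\mathcal W$ embeds in $C_b(\mathbb R_+;L^2)$, the bilinear map $N$ is bounded from $\mathcal W\times\mathcal W$ to $L^2(\mathbb R_+;V')$. The contraction principle applied to $e^{\omega t}w$ gives a solution with $\|e^{\omega t}w\|_{\mathcal W}\le C\|u_0\|$ whenever $\|u_0\|\le\rho$. Uniqueness in the stated class follows from the energy estimate for a difference of solutions and Gronwall's inequality. ∎

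## 6. Conclusion

For the plant (1.1), the Heymann stage needs only a bound $B$ on the anti-diffusion coefficient to make every mode controllable. A comb of about $B^{1/3}$ local measurements suffices, and the least norm of a common $L^2$ profile has logarithm of order $B^{2/3}$. Constant coefficients admit a profile of polynomial size, so the exponential cost is due to spatial variation.

Two questions remain open. The coefficients used in the lower bound are smooth, but their derivatives are not controlled, so the sharp cost on balls of $W^{k,\infty}$ is not determined here. We also do not know whether one pre-feedback can make every eigenvalue algebraically simple throughout a ball.
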